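# Checking Proofs for P by Comparisons: Conditional Parallel Inapproximability of Ordering Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the NOT-FIRST problem one has to order a set of variables subject to constraints of the form "$x$ is not the first of $x,y,z$". Satisfiable instances can be solved exactly in linear time. We prove that for every language in P and every $\delta>0$ there is an $\epsilon>0$ such that the language reduces, in space $O(n^\delta)$, to distinguishing satisfiable instances from instances where every ordering violates an $\epsilon$ fraction of the constraints. Thus P has three-query proofs of length $2^{O(n^\delta)}$, checked by a small-space verifier that only compares the three answers. NP has no such proofs unless the Exponential Time Hypothesis fails.

It follows that, unless $\mathrm P\subseteq\mathrm{DSPACE}(n^\delta)$ for all $\delta>0$, for every $k$ there is a constant ratio below 1 that no $\mathrm{NC}^k$ algorithm achieves on satisfiable instances. Under a sequentiality hypothesis of the kind used for verifiable delay functions, one ratio works against all of NC. Both conclusions extend to every satisfiable predicate that is defined by not-first clauses and is not a conjunction of precedences. We do not obtain them from $\mathrm P\ne\mathrm{NC}$ alone.

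## 1 Introduction

For many constraint satisfaction problems, parallel algorithms approximate as well as sequential ones. Trevisan [Tre96] showed that the linear programming algorithms for MAX SAT and MAX $k$CSP can be run in NC with an arbitrarily small loss. He then asked whether stronger non-approximability results hold for NC than for polynomial time. As a route, he proposed to look for proof systems for P that are more efficient than those for NP, while noting that he saw no reason for them to exist.

P-completeness of the exact problem is not enough. Take a satisfiable Horn formula and run unit propagation in parallel rounds from the all-false assignment. Each clause is violated in at most one round, so one of the first $\lceil 1/\epsilon\rceil$ assignments violates at most an $\epsilon$ fraction of the clauses. We show that the analogue of Horn satisfiability for orderings behaves differently.

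**The NOT-FIRST problem.** An instance is a list of constraints $(x;y,z)$, each on three distinct variables. An ordering of the variables satisfies $(x;y,z)$ if $y$ or $z$ comes before $x$. These are the AND/OR precedence constraints of scheduling theory [MSS04]. A greedy algorithm solves satisfiable instances in linear time: output a variable that heads no remaining constraint, delete the constraints that contain it, and repeat.

Let $\mathrm{Gap}(\epsilon)$ be the problem of distinguishing satisfiable instances from those where every ordering violates more than an $\epsilon$ fraction of the constraints.

**A proof system for P.** Our main result is unconditional.

**Theorem 1** *For every language in* P *and every $\delta>0$ there is an $\epsilon>0$ such that the language reduces to $\mathrm{Gap}(\epsilon)$ in deterministic space $O(n^\delta)$.*

In other words, the proof is a table of numbers, and the verifier uses $O(n^\delta)$ space and random bits. It reads three entries and accepts if the first exceeds one of the other two. Completeness is perfect and soundness is $1-\epsilon$. The same statement for 3SAT, combined with the greedy algorithm, would solve 3SAT in time $2^{O(n^\delta)}$. In this sense proofs for P are easier to check than proofs for NP.

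**Parallel approximation.** Assume that $\mathrm P\not\subseteq\mathrm{DSPACE}(n^\delta)$ for some $\delta>0$. (For comparison, Williams [Wil25] simulates time $t$ in space about $\sqrt t$.) Then for every $k$ there is an $\epsilon>0$ such that satisfiable instances cannot be $(1-\epsilon)$-approximated in $\mathrm{NC}^k$. In particular, no approximation scheme has depth $f(\epsilon)\log^kN$ on instances of size $N$, whatever the function $f$.

Our reduction also applies to long computations whose intermediate states can be verified. If some such computations cannot be shortcut with subexponentially many processors (Hypothesis 10), then one fixed ratio is out of reach for all of NC.

**Other ordering problems.** Building on Bodirsky and Kára [BK10], Makarychev [Mak26] describes the ordering problems whose satisfiability is decidable in polynomial time. Unless $\mathrm P=\mathrm{NP}$, they are the ones defined by not-first clauses of any length, and their mirror images. Conjunctions of precedences $x<y$ are solved in $\mathrm{NC}^2$ by topological sorting. We show that our lower bounds hold for all the others.

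**Techniques.** A direct encoding of a circuit gives no gap, because an ordering can violate a few constraints and then follow the gates in topological order. So the time at which a variable is derived must itself be hard to predict. Our variables are hash values of a short label, which contains a clock and a sample of an encoded state of the computation. The true states occupy very few hash values. Every ordering, however, passes through a moment at which a constant fraction of the hash values has been placed. We show that if the ordering violates few constraints, then at that moment many of the placed values decode to valid states. A rejecting computation has too few valid states for this to happen.

**Related results.** Earlier P-hardness results for approximation concern objectives such as the value of a linear program [Ser91, KRR16] or the minimum degree of a subgraph [AM87]. For *nearly* satisfiable instances, all ordering problems are approximation resistant under the Unique Games Conjecture [GHM+11], but this does not distinguish parallel from sequential algorithms. We know of no earlier constant-gap lower bound for a tractable ordering problem with perfect completeness.

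Several ingredients come from earlier work:

- linearity and low-degree tests [BLR93, BCH+96, AKK+05, BKS+10];
- Bennett's method of uncomputing [Ben73];
- verifiable lines [AKV04, BPR15];
- the graph of matrices under rank-one updates, from work on 2-to-2 games [BKS19].

The encoding of Section 4 is a form of the sum-check technique [LFKN92]. Proofs that are updated along a computation were studied in [NPR19].

**Organization of the paper.** Section 2 recalls two tests and states the general form of the reduction. Section 3 introduces rule systems. Section 4 encodes a computation as a sequence of locally decodable tables, and Section 5 turns the tables into a rule system. Section 6 derives the lower bounds, and Section 7 lists open questions.

## 2 Preliminaries

The distance between two functions is the fraction of points where they differ. The density of a set is denoted by $\mu$. The classes $\mathrm{NC}^k$ are logspace uniform, so $\mathrm{NC}^k\subseteq\mathrm{DSPACE}(\log^kn)$.

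**Theorem 2 ([BLR93, BCH+96])** *If $g:\mathbb F_2^B\to\mathbb F_2$ violates $g(x)+g(y)=g(x+y)$ with probability $p$, then $g$ is within distance $p$ of a linear function.*

**Theorem 3 ([AKK+05, BKS+10])** *For every $D$ there is a $c_D>0$ such that, if $g:\mathbb F_2^K\to\mathbb F_2$ is at distance $p$ from the polynomials of degree at most $D$, then the equation*
$$\sum_{S\subseteq\{1,\dots,D+1\}}g\Big(x+\sum_{i\in S}y_i\Big)=0\tag{1}$$
*fails with probability at least $c_Dp$ for uniform $x,y_1,\dots,y_{D+1}$.*

Polynomials of degree at most $D$ always satisfy (1). Hence (1) expresses their value at any given point $x$ through their values at $2^{D+1}-1$ points, each uniformly distributed. We call this *self-correction*. We also use the fact that a nonzero function of degree at most $D$ is nonzero on at least a $2^{-D}$ fraction of the points.

**Definition 4 (Lines)** *A* line *of size $n$ consists of Boolean circuits $\mathsf{Next},\mathsf{Prev}:\{0,1\}^\nu\to\{0,1\}^\nu$ and $\mathsf{Valid},\mathsf{Accept}:\{0,1\}^\nu\to\{0,1\}$, of fan-in two and with $n$ inputs and gates in total. It comes with a valid node $u_0\in\{0,1\}^\nu$ and the values of all gates on $u_0$. The line* succeeds *if there are valid nodes $u_0,\dots,u_T$ such that $\mathsf{Next}(u_i)=u_{i+1}$, $\mathsf{Prev}(u_{i+1})=u_i$, and $u_T$ is accepting.*

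**Theorem 5 (The reduction)** *For every $\delta>0$ there is an $\epsilon>0$ with the following property. Given a line of size $n$ and an integer $b\ge1$, let $s=(b+\log n)^2n^\delta$. In space $O(s)$ one can construct an instance of* NOT-FIRST *such that:*

1. *If the line succeeds, the instance is satisfiable.*
2. *From any ordering that violates at most an $\epsilon$ fraction of the constraints, a circuit of size $2^{O(s)}$ and depth $s^{O(1)}$ computes a list that contains either a valid accepting node or more than $2^b$ distinct valid nodes.*

Sections 3 to 5 prove this theorem. Throughout, $r=\lceil6/\delta\rceil$, and constants may depend on $r$.

## 3 On Rule Systems that Are Reducible to NOT-FIRST

**Definition 6 (Rule systems)** *A* rule system *of width $d$ is a finite set of* cells*, each with the same number of* rules*. A rule of a cell $c$ is a monotone Boolean function, possibly constant, of at most $d$ other cells. An ordering of the cells* honors *the rule if the rule is true when exactly the cells before $c$ are set to true.*

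**Lemma 7** *A rule system of constant width can be converted in logarithmic space into an instance of* NOT-FIRST *whose variables include the cells. If some ordering honors all rules, the instance is satisfiable. An ordering that violates an $\epsilon$ fraction of the constraints honors all but an $O(\epsilon)$ fraction of the rules.*

PROOF: Write each rule in conjunctive normal form. A clause says that $c$ comes after one of $y_1,\dots,y_j$. We express it with private variables $u,u',u_i$.

- For $j\ge2$, use $(c;y_1,u_1),(u_1;y_2,u_2),\dots,(u_{j-2};y_{j-1},y_j)$. For $j=2$ this means $(c;y_1,y_2)$.
- For $j=1$, use $(c;y_1,u)$ and $(u;y_1,c)$.
- For $j=0$, forbid each of $c,u,u'$ to be the first of the three.

These constraints imply the clause. Conversely, suppose the clause holds. Put $u$ last, and put $u_i$ just after the first of $y_{i+1},\dots,y_j$, with larger indices first in case of a tie. Then all the constraints hold.

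Each rule gives $O(1)$ constraints, and each rule that is not honored has a violated constraint of its own. □

## 4 Locally Decodable Computations

We encode the progress along a line as a sequence of *tables* $f_t:X\to\Sigma$. The table $f_t$ has *phase* $t\bmod L$. It is essential that the positions read by the decoder do not depend on the phase.

**Lemma 8 (The decoder)** *There are constants $\sigma,q$ and $0<\eta\le1/4$ such that the following holds with $\Sigma=\mathbb F_2^\sigma$. A line of size $n$ determines an even number $L=O(n^\delta)$, a set $X$ of bit strings of length $O(n^\delta)$, a set of* legal *tables for each phase in $\mathbb Z_L$, and a randomized decoder running in space $O(n^\delta)$.*

1. *On input $x\in X$ the decoder chooses $x_1,\dots,x_q\in X$. For every fixed $x$, each $x_j$ is uniform. Given a phase and the values $f(x_1),\dots,f(x_q)$, it outputs $\bot$, $\top$, or a triple in $\Sigma^3$. The probability of $\bot$ does not depend on $x$.*
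2. *Each legal table belongs to a valid node, and $O(nL)$ pairs of a phase and a legal table belong to each node. On a legal table the output does not depend on the coins. It is $\top$ if the node is accepting, and a triple otherwise.*
3. *There are tables $f_{-1},f_0$ that can be evaluated in space $O(n^\delta)$. If the line succeeds, they extend to a sequence in which $f_0,\dots,f_T$ are legal for their phases. The output on $f_t$ is $(f_{t-1}(x),f_t(x),f_{t+1}(x))$ for $0\le t<T$, and is $\top$ for $t=T$.*
4. *If in some phase the output on $f$ is $\bot$ with probability at most $\eta$, then $f$ is within distance $1/(4q)$ of a legal table of that phase. Its node can be computed from $f$ and the phase in* NC.

PROOF: We describe a general schedule and then use it twice.

*A schedule with two records.* Suppose each node $u$ has a *record* $\mathrm{Full}(u)$, a tuple of fields that is built from the zero record by $\lambda$ instructions. The first instruction adds an encoding of $u$ to the first field. Each later instruction adds to one field a function of earlier fields. Addition is modulo 2, so every instruction is its own inverse. Suppose also that the encodings of the successor and the predecessor of $u$ can be read off $\mathrm{Full}(u)$.

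Keep two records, initially $\mathrm{Full}(u_0)$ and zero. Build $\mathrm{Full}(u_1)$ in the second record, reading $u_1$ off the first. Then erase the first record by running its instructions in reverse order, reading $u_0$ off the second record in the last step. Exchange the roles of the records and continue.

This schedule has period $4\lambda$. At any time one record, the *anchor*, equals $\mathrm{Full}(u)$ for a node $u$. The other is the result of an initial segment of the instructions for the successor or the predecessor of $u$. The phase $\varphi$ determines which record is the anchor, which neighbor is meant, and the length of the segment. Denote this pair of records by $\mathrm{Conf}(\varphi,u)$. It is defined for every $u$.

*First use: cubic maps.* Let $\mathrm{Full}(u)$ consist of $u$ and the values of all gates on $u$, with one instruction per gate. Represent a state of the schedule by a vector $w$ over $\mathbb F_2$. It consists of a constant coordinate 1, the phase as a unit vector, the two records, and padding by zeros. Index $w$ by $J=\{1,\dots,h\}^r$, where $h=O(n^{2/r})$ and $|J|$ is at least a large constant times $n^2$.

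Call $w$ *valid* if it represents $(\varphi,\mathrm{Conf}(\varphi,u))$ for a valid node $u$. Each valid node has $O(n)$ valid vectors.

An instruction has degree at most 2, and selecting it by a phase bit raises the degree by one. So the forward step, the backward step and the acceptance bit of the anchor are given by maps $\mathbb F_2^J\to\mathbb F_2^J$ of degree at most 3.

Given that the constant coordinate is 1, validity means that two more such maps, the *check maps*, vanish. One checks the padding. The other lists $O(n^2)$ equations. They say that the phase is a unit vector and that, in that phase, each bit of the records has its prescribed value and the anchor is valid.

Using the constant coordinate, we write each of these five maps as
$$F(w)_g=\sum_{i,j,k\in J}A(g,i,j,k)\,w_iw_jw_k .$$
The tensors $A$ are computable in logarithmic space.

*Second use: polynomials.* We now treat the vectors $w$ as nodes. Encode $w$ by the multilinear form
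$$\hat w(z_1,\dots,z_r)=\sum_{g\in J}w_g\,z_1(g_1)\cdots z_r(g_r),\qquad z_j\in\mathbb F_2^h,$$
and define $\hat A$ in the same way. For each of the five maps let
$$P_0=\hat A(\mathbf z,\mathbf x^1,\mathbf x^2,\mathbf x^3)\,\hat w(\mathbf y^1)\,\hat w(\mathbf y^2)\,\hat w(\mathbf y^3).$$
This form has $3r$ pairs of corresponding blocks $(x,y)$, which we eliminate one at a time. Writing the $j$-th pair first, and using $*$ for the other blocks, define
$$Q_j(Z,*)=\sum_{\alpha=1}^hP_{j-1}(\mathbf 1_\alpha,Z_\alpha,*),\qquad P_j(*)=Q_j(\mathrm{Id},*).\tag{2}$$
Here $Z$ is an $h\times h$ matrix with rows $Z_\alpha$, and $\mathbf 1_\alpha$ is a unit vector. Then $P_{3r}=\widehat{F(w)}$.

The record of $w$ has the fields $\hat w$ and $Q_1,\dots,Q_{3r}$ for each map. Each term of (2) is one instruction. The encodings of both neighbors of $w$ can be read off this record, so the schedule applies, with a period $L=O(h)$ divisible by 4.

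The two records have a constant number $\sigma$ of fields. All of them are polynomials of degree at most $D=7r$, and we regard them as one function $p:\mathbb F_2^K\to\Sigma$ with $K=O(h^2)$. The result of any instruction can be evaluated at a point from $O(1)$ values of $p$.

For a given phase $\varphi$, the following $O(1)$ identities say that $p=\mathrm{Conf}(\varphi,w)$ for some valid $w$.

- Each field ignores the variables that it does not use. Fields that have not been started are zero.
- The first field of the anchor is additive in each block, and its constant coordinate is 1.
- The first field of the other record, if started, equals the appropriate $P_{3r}$ of the anchor.
- A field $Q_j$ that has received $i$ terms is additive in $Z$ and satisfies $Q_j(xy^{\mathsf T},*)=P_{j-1}(x',y,*)$. Here $x'$ is $x$ with all but its first $i$ entries set to zero.
- In the anchor, $P_{3r}=0$ for both check maps.

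Indeed, the matrices $xy^{\mathsf T}$ span all matrices, so the identities determine the fields one after another. If $p$ has degree at most $D$, each identity has degree at most $4D$.

*The decoder for one phase.* In phase $\varphi$, apply test (1) to all fields, and test each identity at a random point. Output $\bot$ if a test fails. Otherwise read the acceptance bit, and output $\top$ if it is 1. If it is 0, output the values at three given points of the previous, the current and the next function in the schedule. The previous and the next function each arise from $p$ by one instruction.

Apart from test (1), all values of $p$ are obtained by self-correction. Hence every query is uniform.

*Hiding the phase.* Let $X=(\mathbb F_2^K)^L$, whose elements have $O(h^3)=O(n^\delta)$ bits. The legal tables of phase $\varphi$ are the functions $x\mapsto p(x^\varphi)$ with $p=\mathrm{Conf}(\varphi,w)$ and $w$ valid.

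On input $x$, generate the queries of all $L$ decoders with independent coins, giving the points $x^{\varphi-1},x^\varphi,x^{\varphi+1}$ to decoder $\varphi$. Pad them to the same number of test queries and the same number of other queries. The $j$-th queries of all the decoders together form one uniform element of $X$.

We add one more test. Choose a uniform point of $X$ and a uniform set $S$ of phases, and obtain a second point by resampling the components in $S$. In phase $\varphi$, output $\bot$ if $\varphi\notin S$ and the two answers differ. This fixes $q$.

Parts 1 to 3 now follow from the construction. The table $f_0$ is an explicit sum in the given gate values, and $f_{-1}$ comes from applying the last instruction of the period to it.

For Part 4, resample first a random set of the components other than $\varphi$, and then the remaining ones. By the added test, the answer changes with probability at most $4\eta$. So $f$ is within $4\eta$ of a function of $x^\varphi$ alone. By Theorem 3, it is within $O(\eta)$ of $p(x^\varphi)$ for some $p$ of degree at most $D$. A false identity for $p$ would be detected with probability at least $2^{-4D}-O(\eta)$. For small $\eta$, therefore, all identities hold and the distance is at most $1/(4q)$. Each coordinate of $w$ is then the majority outcome of self-correction. □

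## 5 The Reduction

Let $\beta=\eta/(2q)$. We choose constants $\gamma,\zeta,\epsilon'>0$ in this order, each small enough in terms of the earlier ones. Set
$$\rho_k=\gamma(1-\gamma)^k,$$
and let $R$ be least with $|\Sigma|\rho_R\le\gamma/2$. Finally let $m$ be the least power of two above $C(b+\log n)$ for a large constant $C$, and let $\ell=\lfloor\gamma^2m/4\rfloor$.

In the soundness proof, the constants in $O(\cdot)$ depend only on $r$. Terms written $o(1)$ can be made arbitrarily small by increasing $C$.

### 5.1 Labels, cells and rules

A *label* is a vector $y\in\mathbb F_2^B$, where $B=mL+2\sigma m$. It consists of a *pointer* with $mL$ bits and of *slots* $0,\dots,m-1$. Each slot has two registers in $\Sigma$.

Suppose the pointer is the unit vector at position $\varphi m+j$, with $0\le j<m$. Then $\varphi$ is the phase of $y$. Register number $\varphi\bmod2$ is *active*, and the other is *passive*. Slot $i$ *agrees* with a triple $(\alpha^-,\alpha,\alpha^+)$ if its active register is $\alpha$ and its passive register is $\alpha^+$ for $i<j$, or $\alpha^-$ for $i\ge j$.

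Linear forms on labels are row vectors. The form $e$ is the sum of the pointer bits. We use two families of invertible linear maps.

- For $c\in\Sigma$, the map $T_c$ adds $c$ to the passive register of slot $j$ and then advances the pointer cyclically. It is extended linearly to arbitrary pointers.
- For $\Delta$ supported on one slot, $S_\Delta y=y+e(y)\Delta$. Note that $S_\Delta S_{\Delta'}=S_{\Delta+\Delta'}$.

A cell is a triple $(k,a,M)$ with $0\le k\le R$, $a\in X^m$ and $M\in\mathbb F_2^{\ell\times B}$. We say that $y$ *fits* $M$ if $My=0$. Let $a^{i\leftarrow x}$ be $a$ with $a_i$ replaced by $x$. The initial label $y_0(a)$ has its pointer at position 0, and its slot $i$ has active register $f_0(a_i)$ and passive register $f_{-1}(a_i)$.

Call $M$ *degenerate* if, for one of the two register numbers, the columns of $M$ for that register in slots $0,\dots,m-2$ do not span $\mathbb F_2^\ell$. Such matrices have density at most $2^{\ell-m+2}=o(1)$.

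**Axioms.** The rule of a cell is the constant true if $M$ is degenerate, or if $k=0$ and $y_0(a)$ fits $M$.

**The clock rule.** Any other cell $(0,a,M)$ has the rule $\bigvee_{c\in\Sigma}(R,a,MT_c)$.

**The checking rules.** Any other cell $(k+1,a,M)$ has one rule for each outcome of the coins in the experiment below. The experiment involves a constant number of *guesses*, each *backed* by some cells. The rule says that there are guesses that pass all the checks and whose backing cells are all true.

A guess $g\in\mathbb F_2$ for a form $\psi$ is backed by the two cells
$$\big(k,a,M+v(\psi+ge)\big),\qquad\big(k,a,M+v'(\psi+ge)\big),$$
where $v,v'\in\mathbb F_2^\ell$ are fresh uniform column vectors. To *read* a form $\chi$ means to choose a fresh uniform $\psi$, make guesses for $\psi$ and $\psi+\chi$, and add them.

1. Make guesses for uniform $\psi,\psi'$ and for $\psi+\psi'$. Check that they sum to 0.
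2. Read $e$ and check that it is 1. Read a uniform linear combination of the rows of $M$ and check that it is 0.
3. For two uniform sets $E,E'$ of pointer positions, read the sums of the pointer bits over $E$, $E'$ and $E\cap E'$. Check that the third is the product of the first two.
4. Choose uniform slots $i$ and $i'$, and read their contents. Run the decoder on $a_{i'}$ to get $x_1,\dots,x_q$. For each $j\le q$, guess a vector $\Delta_j$ supported on slot $i$, backed by the cell $(k,a^{i\leftarrow x_j},MS_{\Delta_j})$. Let $c_j$ be the content of slot $i$ plus $\Delta_j$.
5. Call a pointer position *bad* if the decoder, given the phase of that position and the active registers of $c_1,\dots,c_q$, outputs $\bot$ or a triple with which slot $i'$ does not agree. Read the sum of the pointer bits at bad positions and check that it is 0.

The form in Step 5 depends on the contents found in Step 4. There are only constantly many possible contents, so we read all the corresponding forms and check the one that applies.

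The system has constant width. We repeat rules so that all cells have equally many. Cells and coins have $O(s)$ bits, so the system can be written in space $O(s)$. Lemma 7 then gives the instance of Theorem 5.

### 5.2 Completeness

Suppose the line succeeds. For $\theta=tm+j$, with $0\le t\le T$ and $0\le j<m$, define a set $Y_\theta(a)$ of labels with pointer at $\theta\bmod mL$. In slot $i$ the active register is $f_t(a_i)$. The passive register is $f_{t-1}(a_i)$ for $i\ge j$. For $i<j$ it is $f_{t+1}(a_i)$ if $t<T$, and is arbitrary if $t=T$.

Place the axioms first. Then go through the pairs $(\theta,k)$ in lexicographic order, and place all new cells $(k,a,M)$ such that some $y\in Y_\theta(a)$ fits $M$.

The clock rules are honored, since for $\theta>0$ we have $y=T_cy'$ for some $c$ and some $y'\in Y_{\theta-1}(a)$, and $y'$ fits $MT_c$.

For a checking rule, guess $\psi(y)$ for each form $\psi$, and choose $\Delta_j$ so that $y+\Delta_j\in Y_\theta(a^{i\leftarrow x_j})$. The label $y$ fits $M+v(\psi+\psi(y)e)$, and $y+\Delta_j$ fits $MS_{\Delta_j}$. So all backing cells have already been placed. The checks pass by Lemma 8(3).

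At the last value of $\theta$, the passive registers of slots $0,\dots,m-2$ are arbitrary. Every nondegenerate matrix is then fitted by some label. Hence all cells are placed and all rules are honored.

### 5.3 Soundness

Fix an ordering that honors all but an $\epsilon'$ fraction of the rules.

For each $a$, let $\tau(a)$ be the first position in the ordering at which, for some $k$, a fraction at least $\rho_k$ of the cells $(k,a,\cdot)$ has been placed. Let $U_{a,k}$ be the set of matrices $M$ such that $(k,a,M)$ comes strictly before $\tau(a)$. Then $\mu(U_{a,k})<\rho_k$ for all $k$, and $\mu(U_{a,k})\ge\rho_k-o(1)$ for some $k$.

Call $x$ *late* for $(a,i)$ if $\tau(a^{i\leftarrow x})\ge\tau(a)$. In that case, a cell $(k,a^{i\leftarrow x},M')$ that comes before $\tau(a)$ has $M'\in U_{a^{i\leftarrow x},k}$. Let $I_a$ be the set of slots $i$ for which all but a $\beta$ fraction of the $x\in X$ are late.

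**Claim 1** *There are $a$ and $k<R$ such that $|I_a|\ge\beta m/2$ and the following holds. Some set $V\subseteq U_{a,k+1}$ of nondegenerate matrices has density at least $(1-2\gamma)\rho_k$, and for each $M\in V$ at most a $\zeta$ fraction of the rules of $(k+1,a,M)$ fail.*

PROOF: Fix $i$ and all components of $a$ except $a_i$. Sort the values of $a_i$ by $\tau(a)$. The lowest $\beta$ fraction of them give $i\in I_a$. So $\mathbb E_a|I_a|\ge\beta m$, and at least a $\beta/2$ fraction of the $a$ have $|I_a|\ge\beta m/2$.

By Markov's inequality, one of these $a$ has failure rate at most $4\epsilon'/\beta$ among the rules of its cells. For each $k$, the cells $(k,a,M)$ that fail more than a $\zeta$ fraction of their rules then have density at most $4(R+1)\epsilon'/(\beta\zeta)\le\gamma\rho_R/2$.

Apart from these cells and the axioms, each $M\in U_{a,0}$ has $MT_c\in U_{a,R}$ for some $c$. Hence
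$$\mu(U_{a,0})\le|\Sigma|\rho_R+\gamma\rho_R/2+o(1)<3\rho_0/4 .$$
The set that reaches its threshold is therefore some $U_{a,k+1}$. Remove from it the degenerate matrices and those with too many failed rules. □

Fix such $a,k,V$, and write $U=U_{a,k}$ and $\rho=\rho_k\le\gamma$. The set $V$ is derived from $U$ and is almost as large as $U$ can be. We show that this leaves almost no freedom in the guesses.

Let $F_\psi(M)=\Pr_v[M+v\psi\in U]$. Let $F^+\ge F^-$ be the two numbers $F_\psi(M)$ and $F_{\psi+e}(M)$. Let $g_M(\psi)$ be a bit $g$ with $F_{\psi+ge}(M)=F^+$. The other guess for $\psi$ can be backed with probability at most $F^-$.

**Claim 2** *For uniform $M$ and $\psi$, $\mathbb E\,(F^-)^2\le6\gamma\rho$.*

PROOF: Expand the indicator of $U$ in the characters $(-1)^{\mathrm{tr}(W^{\mathsf T}M)}$, with coefficients $\hat U(W)$. Averaging over $v$ keeps exactly the terms with $W\psi^{\mathsf T}=0$, and this event has probability $2^{-\mathrm{rk}\,W}$. Thus
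$$\mathbb E\big[(F^+)^2+(F^-)^2\big]=2\sum_W\hat U(W)^2\,2^{-\mathrm{rk}\,W}\le2\rho^2+\rho\le(1+2\gamma)\rho .\tag{3}$$

Let $M\in V$. If $M+v\psi\notin U$ and $M+v'(\psi+e)\notin U$, then neither guess is backed and the rule fails. So $\mathbb E_\psi(1-F^+)^2\le\zeta\le\gamma^2$, and
$$\mathbb E_\psi F^+\ge1-\gamma\qquad(M\in V).\tag{4}$$
Therefore $\mathbb E(F^+)^2\ge(1-2\gamma)\mu(V)\ge(1-2\gamma)^2\rho$. Subtract this from (3). □

For a slot $i$, let $\kappa_i=\sum_\Delta\mu(V\cap VS_\Delta)/\mu(V)$, where the sum is over the nonzero $\Delta$ supported on slot $i$. The next claim says that forgetting a random slot merges few elements of $V$.

**Claim 3** $\mathbb E_i\,\kappa_i=O(\sqrt\gamma)$.

PROOF: Let $\Pi$ be the operator that averages over the coset $\{M+ve:v\in\mathbb F_2^\ell\}$, and let $\bar F=\mathbb E_\psi F_\psi$. By (4), $\bar F\ge1/3$ on $V$. Hence
$$\mathbb E(\Pi\mathbf 1_V)^2\le9\,\mathbb E(\Pi\bar F)^2=9\sum_{We^{\mathsf T}=0}\hat U(W)^2\,4^{-\mathrm{rk}\,W}\le9\sum_{We^{\mathsf T}=0}\hat U(W)^2\,2^{-\mathrm{rk}\,W}=9\,\mathbb E[F^+F^-].$$
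By the Cauchy–Schwarz inequality, (3) and Claim 2, this is $O(\sqrt\gamma)\rho$.

Fix a nonzero element of $\Sigma^2$, and let $\Delta_i$ be its copy in slot $i$. We have $MS_{\Delta_i}=M+(M\Delta_i)e$, and $M\Delta_i$ is constant on each coset. So $S_{\Delta_i}$ acts on each coset as a translation.

For uniform $M$, the $m$ vectors $M\Delta_i$ are independent and uniform. By Hoeffding's inequality, except with probability $2^{\ell+1}\exp(-\gamma^2m/2)=o(1)$, every nontrivial character of $\mathbb F_2^\ell$ has average at most $\gamma$ on them.

Consider a coset where this holds, and let $p$ be the density of $V$ in it. By Parseval's identity, the density of $V\cap VS_{\Delta_i}$ in the coset is at most $p^2+\gamma p$ on average over $i$. Averaging over the cosets gives
$$\mathbb E_i\,\mu(V\cap VS_{\Delta_i})\le\mathbb E(\Pi\mathbf 1_V)^2+\gamma\rho+o(1)=O(\sqrt\gamma)\rho .\qquad\square$$

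Let $N(M,i,x)$ be the number of $\Delta$ supported on slot $i$ with $MS_\Delta\in U_{a^{i\leftarrow x},k}$.

**Claim 4** *For uniform $M\in V$, $i$ and $x$, the probability that $x$ is late and $N(M,i,x)\ge2$ is $O(\sqrt\gamma)$.*

PROOF: Fix $i$ and a late $x$, and let $U'=U_{a^{i\leftarrow x},k}$. For a matrix $M'$, let $d(M')$ be the number of $\Delta$ with $M'S_\Delta\in V$. Since $d\le1+d(d-1)$,
$$\sum_{M\in V}N(M,i,x)=\sum_{M'\in U'}d(M')\le|U'|+|\Sigma|^2\kappa_i|V| .$$
So $\mathbb E_{M\in V}N\le1+O(\gamma+\kappa_i)$.

Now use $\Pr[N\ge2]\le\mathbb EN-1+\Pr[N=0]$, and average over $i$ and $x$. If $x_1$ is late and $N(M,i,x_1)=0$, the rule fails. The last term therefore contributes at most $\zeta$, and Claim 3 bounds the rest. □

By Claims 2 and 4 and Markov's inequality, at least half of the $M\in V$ satisfy
$$\mathbb E_\psi F^-\le\gamma^{1/4},\qquad\Pr_{i,x}[x\text{ is late and }N\ge2]\le\gamma^{1/4}.\tag{5}$$

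**Claim 5** *Let $M\in V$ satisfy* (5). *Then $M$ is fitted by a label $y$ whose pointer is a unit vector, and there is a legal table $f^*$ of the phase of $y$ with the following property. Either $f^*$ belongs to an accepting node, or all but $16\zeta m/\beta$ slots $i'$ of $y$ agree with the output of the decoder on $f^*$ and $a_{i'}$.*

PROOF: By Step 1 and (5), $g_M$ fails the linearity test with probability $O(\gamma^{1/4})$. By Theorem 2, it is within that distance of $\psi\mapsto\psi(y)$ for some label $y$.

Every form for which a guess is made is uniform, even after conditioning on $i$ and $i'$. So, except with probability $O(\gamma^{1/4})$, the only guesses for forms that can be backed are the values at $y$.

Step 2 now forces $e(y)=1$ and $My=0$. If the pointer had two or more ones, the equation in Step 3 would be a nonzero bilinear equation in $E,E'$, and would fail with probability at least $1/4$. Hence the pointer is a unit vector.

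Since $|I_a|\ge\beta m/2$, we can fix a slot $i\in I_a$ such that, conditioned on this $i$,

- the rule fails with probability at most $8\zeta/\beta$, and
- $\Pr_x[x\text{ is late and }N\ge2]\le8\gamma^{1/4}/\beta$.

Define a table $f$. If $x$ is late and $N(M,i,x)=1$, let $f(x)$ be the active register of slot $i$ of $y+\Delta$, for the unique $\Delta$ that is counted. Otherwise let $f(x)=0$.

Call an outcome of the coins *tame* if only the values at $y$ can be backed as guesses for forms, and every $x_j$ is late with $N\le1$. Each $x_j$ is uniform whatever $a_{i'}$ is. So, **for every fixed** $i'$, the outcome is not tame with probability at most
$$q\beta+O(\gamma^{1/4})\le3\eta/4 .$$

If the outcome is tame and the rule is honored, the answers given to the decoder in Step 5 are $f(x_1),\dots,f(x_q)$. The decoder then outputs $\top$ or a triple with which slot $i'$ of $y$ agrees. In particular, it outputs $\bot$ on $f$ with probability at most $3\eta/4+8\zeta/\beta\le\eta$. By Lemma 8(4), $f$ is within $1/(4q)$ of a legal table $f^*$.

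Suppose that the node of $f^*$ is not accepting. For every $i'$, with probability at least $3/4-3\eta/4\ge1/2$, the outcome is tame and $f=f^*$ at all $q$ queries. If slot $i'$ does not agree with the output on $f^*$, the rule fails in this event. So at most a $16\zeta/\beta$ fraction of the slots disagree. □

We can now prove Part 2 of Theorem 5. For every $a,k,M,i$ and every label $y$ with a unit pointer, form the table $f$ as in Claim 5, and apply the procedure of Lemma 8(4) to it. There are $2^{O(s)}$ choices, and each needs only counting and table lookup. This produces the list within the stated bounds.

Suppose that the list has no valid accepting node and at most $2^b$ valid nodes. Let $\zeta'=16\zeta/\beta$, and let $H$ be the binary entropy function. The labels $y$ given by Claim 5 then lie in a set of size at most
$$2^b\cdot O(nL)\cdot m\cdot2^{(H(\zeta')+2\sigma\zeta')m}\le2^{\ell/2}.$$
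The inequality holds because $\zeta$ is small in terms of $\gamma$, and $C$ is large.

A nonzero label fits a $2^{-\ell}$ fraction of all matrices. Hence $\mu(V)/2\le2^{-\ell/2}=o(1)$, contradicting $\mu(V)\ge(1-2\gamma)\rho_R$. By Lemma 7, Theorem 5 follows with $\epsilon=\Omega(\epsilon')$. □

## 6 Relations with Parallel Approximation

PROOF: [Of Theorem 1] The monotone circuit value problem is P-complete under logspace reductions [Gol77]. Such reductions increase the size only polynomially, so it suffices to treat this problem for every $\delta$.

Let $G$ be a circuit of AND and OR gates with input $x$. Define a line with the two nodes $u\in\{0,1\}$, both valid. Let $\mathsf{Next}(u)=1$, $\mathsf{Prev}(u)=0$ and $\mathsf{Accept}(u)=G(u\wedge x_1,u\wedge x_2,\dots)$. On $u_0=0$ all gates of $G$ have value 0, so the line is computable in logarithmic space.

If $G(x)=1$, the line succeeds. Otherwise it has two valid nodes and no accepting node. Apply Theorem 5 with $b=1$ and exponent $\delta/2$. □

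**Corollary 9 (Each level of NC)** *Assume that $\mathrm P\not\subseteq\mathrm{DSPACE}(n^\delta)$ for some $\delta>0$. Then for every $k\ge1$ there is an $\epsilon>0$ such that $\mathrm{Gap}(\epsilon)\notin\mathrm{DSPACE}(\log^kN)$. In particular, no $\mathrm{NC}^k$ algorithm satisfies a $1-\epsilon$ fraction of the constraints of every satisfiable instance.*

PROOF: Apply Theorem 1, with exponent $\delta/k$, to a language in P outside $\mathrm{DSPACE}(n^\delta)$. The instance has size $N=2^{O(n^{\delta/k})}$. An algorithm for $\mathrm{Gap}(\epsilon)$ in space $O(\log^kN)$ would decide the language in space $O(n^\delta)$. An approximation algorithm decides $\mathrm{Gap}(\epsilon)$, since we can count the constraints that its output violates. □

**Hypothesis 10 (Lines cannot be shortcut)** *For some $\alpha>0$, no family of randomized circuits of size $2^{n^\alpha}$ and depth $n^{O(1)}$ solves the following problem on all inputs with probability at least $1/2$. Given a line of size $n$ that succeeds along a path of at most $2^{n^{\alpha/4}}$ nodes, find a valid node that is accepting or is not on that path.*

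This is a parallel, subexponential form of the hardness of the relaxed sink-of-verifiable-line problem [CHK+19]. Continuous verifiable delay functions [EFKP20] are designed to give lines of this kind, and reversible pebbling is the usual way to supply a predecessor circuit [AKV04, BPR15]. We take the hypothesis as stated and do not derive it from those works.

**Corollary 11 (All of NC)** *Under Hypothesis 10 there is an $\epsilon>0$ such that no* NC *algorithm satisfies a $1-\epsilon$ fraction of the constraints of every satisfiable instance of* NOT-FIRST.

PROOF: Apply Theorem 5 with $\delta=\alpha/4$ and $b=\lceil n^{\alpha/4}\rceil+2$. Then $s=O(n^{3\alpha/4})$. The reduction, an NC algorithm and the computation of the list together have size $2^{O(s)}\le2^{n^\alpha}$ for large $n$, and depth $n^{O(1)}$.

Keep the distinct valid nodes of the list. If one of them is accepting, output it. Otherwise output a random one, of which at least three quarters lie off the path. □

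A *not-first clause* $(x;Y)$ says that some variable of $Y$ comes before $x$. It is a precedence if $|Y|=1$.

**Theorem 12 (Other predicates)** *Let $\mathcal P$ be a satisfiable ordering predicate defined by a conjunction of not-first clauses, or the mirror image of such a predicate. If $\mathcal P$ is not a conjunction of precedences, then Theorem 1 and Corollaries 9 and 11 hold with $\mathcal P$ in place of* NOT-FIRST.

PROOF: By symmetry, assume that $\mathcal P$ is defined by not-first clauses. It suffices to express $(x;y,z)$ by $O(1)$ constraints of type $\mathcal P$ with private variables.

Since $\mathcal P$ is not a conjunction of precedences, it implies a clause $(x;Y)$ with $Y$ minimal and $j=|Y|\ge2$. By minimality, for each $y\in Y$ some ordering in $\mathcal P$ has $y$ first and $x$ second within $Y\cup\{x\}$.

If two orderings lie in $\mathcal P$, so does any prefix of the first followed by the remaining variables in the order of the second, because this operation preserves each not-first clause. Applying it repeatedly, we can place the elements of $Y\cup\{x\}$ one at a time in any order that does not begin with $x$. So the projection of $\mathcal P$ to $Y\cup\{x\}$ is exactly the clause $(x;Y)$.

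With clauses of this length we can force $z<z'$. Add $j-1$ private variables, and forbid each of the $j+1$ variables except $z$ to be first. Finally, $(x;y,z)$ is the clause $(x;\{y,z,z_3,\dots,z_j\})$, where the $z_i$ are private and are forced to follow $z$. □

## 7 Conclusions

We gave a proof system for P whose acceptance test is so simple that it cannot serve NP, unless the Exponential Time Hypothesis fails. Under the assumptions of Section 6, it separates the sequential and the parallel approximability of a ternary ordering problem.

This falls short of an answer to Trevisan's question under $\mathrm P\ne\mathrm{NC}$. Our proofs have subexponential length, and the gap depends on the exponent. Both limitations come from Lemma 8(1), which asks for a constant number of queries that are uniform for every input. We meet this requirement with constant-degree Reed–Muller codes. Is $\mathrm{Gap}(\epsilon)$ P-complete for some fixed $\epsilon>0$?

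Our constants are also very small. A random ordering satisfies two thirds of the constraints, and we do not know the best ratio that NC algorithms can achieve on satisfiable instances.
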